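\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\RP}[1]{\mathcal{R}_{L,P}(#1)}
\newcommand{\RT}[1]{\mathcal{R}_{L,T}(#1)}
\newcommand{\RB}{\mathcal{R}_{L,P}^{*}}
\newcommand{\fT}{f_{T,\lambda}}
\newcommand{\e}{\varepsilon}
\newcommand{\lb}{\lambda}

\begin{document}

\title{A short proof that support vector machines\\ learn from dependent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steinwart, Hush, and Scovel showed that a law of large numbers for the data-generating process is enough to make
a suitably regularized support vector machine (SVM) consistent. Their proof rests on a stability theorem for
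infinite-sample SVMs and on a Hilbert space valued law of large numbers. We give a short proof that needs neither.
By rounding function values at finitely many points, we show that the SVM is almost optimal on every training set
for which finitely many fixed empirical means are accurate. This one argument covers classification and regression
with unbounded noise, both in probability and almost surely.
\end{abstract}

\noindent\textbf{Keywords:} Support vector machine, Consistency, Dependent observations, Classification, Regression

\section{Introduction}

The classical consistency results for support vector machines (SVMs) concern i.i.d.~samples
(see e.g.~\cite{Zhang,Ste05,ChSt}). Steinwart, Hush, and Scovel \cite{SHS} discovered that neither independence nor
stationarity is needed. Their main theorem, \cite[Theorem 2.20]{SHS}, assumes of the process only that the relative
frequency of each event converges to a constant. It then provides a regularization sequence for which the risk of
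the SVM converges to the Bayes risk of the limit distribution. A companion result, \cite[Theorem 2.21]{SHS}, treats
regression with unbounded noise. By a theorem of Nobel \cite{Nobel}, the regularization sequence has to depend on
the process. The goal of this work is an elementary and self-contained proof of both theorems. The quantitative
results for mixing processes in \cite[Section 3]{SHS} are not considered here.

The proof in \cite{SHS} has four ingredients. The first is the existence of the infinite-sample SVM $f_{P,\lb}$.
The second is a stability estimate from \cite{DeVito,ChSt}, which bounds the distance between $f_{P,\lb}$ and the
empirical solution by the deviation of a Hilbert space valued mean. It comes from a general representer theorem,
and thus from the subdifferential calculus of integral functionals. The third is a law of large numbers for such
means, obtained from inner regularity on Polish spaces and the approximation property. The last is a diagonal
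argument. The closest later work we know of, by Massiani, Trimpe, and Solowjow \cite{MTS}, admits more general
processes for continuously differentiable losses. It also builds on a general representer theorem and a Hilbert
space valued law of large numbers. For related results on continuity and robustness of SVMs see \cite{HaCh,Stro}.

Of these four ingredients we keep only the diagonal argument. The other three are replaced by one deterministic
lemma. Its proof uses the Cauchy--Schwarz inequality, the monotonicity of the slopes of a convex function on $\R$,
and dominated convergence. The process enters only afterwards, through finitely many real-valued averages at a time.

The principle behind the lemma is classical. Wald \cite{Wald} proved consistency of maximum likelihood by comparing
one fixed competitor with finitely many envelopes, and finite systems of brackets are the basis of the uniform laws
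of large numbers of Blum \cite{Blum} and DeHardt \cite{DeHardt}. That such arguments need no independence is also
known, see \cite{Rao} for equicontinuous classes and \cite[Corollary 1.4]{vH} for setwise convergent random
measures. Finite coverings were applied to SVMs with i.i.d.~data in \cite{Ste05,XCM}. Moreover, a remark after
\cite[Theorem 2.21]{SHS} indicates, without details, that a skeleton argument can handle other empirical risk
minimizers whose hypothesis sets have controllable complexity. Our contribution is the observation that for SVMs
the brackets can be written down in a few lines, with no compactness or complexity assumption, and that they make
the stability theory unnecessary. None of the results cited so far is used in our proofs.

The paper has two further sections. In Section \ref{sec:results} we fix the notions we need, state the two
consistency theorems, and compare their assumptions with those in \cite{SHS}. In particular, we explain that
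boundedness of the kernel, which is used in the proofs of \cite{SHS} but is missing from the two statements in the
arXiv version, cannot simply be omitted. Section \ref{sec:proofs} contains the proofs.

\section{Consistency under a Law of Large Numbers}\label{sec:results}

We first recall from \cite{SHS} the assumptions on the process (Subsection \ref{sub:lln}) and the learning problem
(Subsection \ref{sub:loss}). The theorems are then stated and discussed in Subsection \ref{sub:svm}.

\subsection{Laws of Large Numbers}\label{sub:lln}

Throughout, $X$ is a separable metric space and $Y\subset\R$ is closed, and both carry their Borel
$\sigma$-algebras. For a training set $T=((x_1,y_1),\dots,(x_n,y_n))\in(X\times Y)^n$ and a function
$u:X\times Y\to\R$ we write
\[
\E_Tu:=\frac1n\sum_{i=1}^nu(x_i,y_i)\,.
\]
Furthermore, $\cZ=((X_i,Y_i))_{i\ge1}$ is an $X\times Y$-valued process on a probability space
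$(\Omega,\mathcal A,\mu)$, and $T_n$ is the training set formed by its first $n$ terms.

\begin{definition}
The process $\cZ$ satisfies the \emph{weak law of large numbers for events (WLLNE)} if, for each measurable
$A\subset X\times Y$, the frequencies $\E_{T_n}\mathbf 1_A$ converge in probability to a constant $P(A)$.
If for each $A$ they converge almost surely to a constant, we speak of the
\emph{strong law of large numbers for events (SLLNE)}.
\end{definition}

The next lemma collects basic facts from \cite[Subsection 2.1]{SHS}. We repeat their short proof in
Section \ref{sec:proofs}.

\begin{lemma}\label{lem:bounded}
Let $\cZ$ satisfy the WLLNE. Then $P(A)=\lim_{n}\frac1n\sum_{i=1}^n\mu((X_i,Y_i)\in A)$ for all measurable $A$,
and $P$ is a probability measure, called the \emph{asymptotic mean} of $\cZ$. For every bounded measurable
$u:X\times Y\to\R$ we have
\begin{equation}\label{eq:lln}
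\lim_{n\to\infty}\E_{T_n}u=\E_Pu
\end{equation}
in probability. Under the SLLNE this convergence is almost sure.
\end{lemma}

Unbounded noise calls for (\ref{eq:lln}) on a larger class of functions:

\begin{definition}
A process satisfying the WLLNE satisfies the \emph{weak law of large numbers (WLLN)} if (\ref{eq:lln}) holds in
probability for each $P$-integrable $u$. It satisfies the \emph{strong law of large numbers (SLLN)} if
(\ref{eq:lln}) holds almost surely for each such $u$.
\end{definition}

\subsection{Losses, Risks, and SVMs}\label{sub:loss}

A \emph{loss} is a measurable map $L:X\times Y\times\R\to[0,\infty)$. It is \emph{convex} if it is convex in its
last argument, and \emph{locally bounded} if it is bounded on $X\times Y\times[-a,a]$ for each $a>0$. It is
\emph{distance-based of upper growth type} $p\in[1,\infty)$ if $L(x,y,t)=\psi(y-t)$, where
$\psi(t)\le c\,(|t|^p+1)$ for some $c>0$ and all $t\in\R$. For measurable $f:X\to\R$ we put
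$(L\circ f)(x,y):=L(x,y,f(x))$ and
\[
\RP f:=\E_P\,L\circ f\,,\qquad\qquad \RT f:=\E_T\,L\circ f\,.
\]
The \emph{Bayes risk} $\RB$ is the infimum of $\RP f$ over all measurable $f$.

Let $H$ be the reproducing kernel Hilbert space (RKHS) of a continuous kernel $k$ on $X$. It is
\emph{$(L,P)$-rich} if $\inf_{f\in H}\RP f=\RB$. For a convex loss and $\lb>0$, the SVM solution $\fT$ is the
minimizer of
\[
f\mapsto\lb\|f\|_H^2+\RT f
\]
over $H$. Given positive numbers $\lb_n$, the \emph{$(\lb_n)$-SVM} is called \emph{$L$-consistent for $\cZ$} if
$\RP{f_{T_n,\lb_n}}\to\RB$ in probability, where $P$ is the asymptotic mean of $\cZ$. It is \emph{strongly
$L$-consistent for $\cZ$} if the convergence is almost sure.

\subsection{Consistency of SVMs}\label{sub:svm}

We can now state the main theorem of \cite{SHS}. It applies, for example, to the hinge loss.

\begin{theorem}\label{th:main}
Let $X$ be a separable metric space and $L$ be a convex, locally bounded loss. Suppose that $\cZ$ satisfies the
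WLLNE with asymptotic mean $P$, and that $H$ is an $(L,P)$-rich RKHS whose kernel is bounded and continuous.
Then there are $\lb_n>0$ with $\lb_n\to0$ for which the $(\lb_n)$-SVM is $L$-consistent for $\cZ$.
Under the SLLNE they can be chosen to give strong $L$-consistency.
\end{theorem}

The companion result for regression reads as follows.

\begin{theorem}\label{th:reg}
Let $X$ be a separable metric space and $L$ be a convex, distance-based loss of upper growth type
$p\in[1,\infty)$. Suppose that $\cZ$ satisfies the WLLN with asymptotic mean $P$, and that $\E_P|y|^p<\infty$.
Let $H$ be an $(L,P)$-rich RKHS of a continuous kernel $k$ that is bounded or, more generally, satisfies
\begin{equation}\label{eq:moment}
\E_P\,k(x,x)^{p/2}<\infty\,.
\end{equation}
Then there are $\lb_n>0$ with $\lb_n\to0$ for which the $(\lb_n)$-SVM is $L$-consistent for $\cZ$.
Under the SLLN they can be chosen to give strong $L$-consistency.
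\end{theorem}

Let us compare these statements with \cite[Theorems 2.20 and 2.21]{SHS}. There $X$ is Polish, whereas we do not
need completeness. We have also left out the local Lipschitz continuity of $L$ in Theorem \ref{th:main}, since it
follows from the remaining assumptions. Finally, both proofs in \cite{SHS} normalize $\sup_xk(x,x)\le1$ and invoke
stability theorems for bounded kernels, so (\ref{eq:moment}) extends what is proved there. The statements in the
arXiv version, however, mention only continuity of $k$. The following examples show that they are false if the
size of $k$ is not restricted. In both we take $X=\R$ and $k(x,x')=xx'$, so that $H$ consists of the functions
$f_v(x)=vx$, $v\in\R$, with $\|f_v\|_H=|v|$.

\begin{example}
Let $Y=\{-1,1\}$ and $L(x,y,t)=\max\{0,1-yt\}$. Put $(X_i,Y_i):=(2i,-1)$ if $i$ is a power of two, and
$(X_i,Y_i):=(1,1)$ otherwise. This deterministic process satisfies the SLLNE with $P=\delta_{(1,1)}$, and $H$ is
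rich because $\RP{f_1}=0$. Since $(n/2,n]$ contains a power of two, we have $\sum_{i\le n}X_iY_i<0$ for all $n$.
For $v>0$ this gives
\[
\mathcal R_{L,T_n}(f_v)\ \ge\ 1-\frac vn\sum_{i=1}^nX_iY_i\ >\ 1\ =\ \mathcal R_{L,T_n}(0)\,.
\]
Hence the SVM chooses some $v\le0$, and $\RP{f_{T_n,\lb}}\ge1$ for all $n$ and all $\lb>0$.
\end{example}

\begin{example}
Let $L(x,y,t)=(y-t)^2$ and let $\cZ$ be i.i.d., where $X_i$ is Cauchy distributed and $Y_i$ is an independent,
uniformly distributed sign. The SLLN holds, and $H$ is rich because $\RB=1=\RP0$. The SVM chooses
$v=\sum_{i\le n}X_iY_i\big/\bigl(n\lb+\sum_{i\le n}X_i^2\bigr)$. Almost surely $v\neq0$, and then
$\RP{f_v}=1+v^2\,\E X_1^2=\infty$.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs from Subsection \ref{sub:lln}}

\begin{proof}[Proof of Lemma \ref{lem:bounded}]
The frequencies $\E_{T_n}\mathbf 1_A$ lie in $[0,1]$, so their expectations also converge to $P(A)$. This is the
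stated formula. The Vitali--Hahn--Saks--Nikod\'ym theorem \cite[Section III.7]{DS} says that the setwise limit of
a sequence of probability measures on a $\sigma$-algebra is a probability measure, and hence $P$ is one.
By linearity, (\ref{eq:lln}) holds for measurable functions $v$ with finitely many values. These approximate every
bounded measurable $u$ uniformly, and $|\E_{T_n}u-\E_Pu|\le|\E_{T_n}v-\E_Pv|+2\|u-v\|_\infty$.
\end{proof}

\subsection{Proofs from Subsection \ref{sub:svm}}

We need two elementary estimates. First, the function
\[
d_k(x,x'):=\|k(x,\cdot)-k(x',\cdot)\|_H=\bigl(k(x,x)-2k(x,x')+k(x',x')\bigr)^{1/2}
\]
is continuous, and for $f\in H$ the reproducing property and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
|f(x)|\le\|f\|_H\sqrt{k(x,x)}\,,\qquad\qquad|f(x)-f(x')|\le\|f\|_H\,d_k(x,x')\,.
\end{equation}

Second, let $\varphi:\R\to[0,\infty)$ be convex, $a\ge0$, and $w:=\varphi(a+1)+\varphi(-a-1)$. On $[-a,a]$ the
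values of $\varphi$ lie in $[0,w]$, and its difference quotients lie between $\varphi(-a)-\varphi(-a-1)\ge-w$ and
$\varphi(a+1)-\varphi(a)\le w$. We apply this to $\varphi=L(x,y,\cdot)$ and $a=r\sqrt{k(x,x)}$, where $r>0$. With
\[
w_r(x,y):=L\bigl(x,y,r\sqrt{k(x,x)}+1\bigr)+L\bigl(x,y,-r\sqrt{k(x,x)}-1\bigr)
\]
we obtain, for all $f,s\in H$ of norm at most $r$, the pointwise inequalities
\begin{equation}\label{eq:convex}
0\le L\circ f\le w_r\,,\qquad\qquad|L\circ f-L\circ s|\le w_r\min\{1,|f-s|\}\,.
\end{equation}

The following lemma is the core of the argument. It involves no process, and the set $U$ depends neither on the
training set nor on its length.

\begin{lemma}\label{lem:finite}
Let $L$ be a convex loss, $P$ be a distribution on $X\times Y$, and $H$ be an $(L,P)$-rich RKHS with continuous
kernel. Assume that $w_r$ is $P$-integrable for all $r>0$. Then for each $\e>0$ there are $\lb\in(0,\e]$, $r>0$,
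and a finite set $U$ of measurable functions $u$ with $|u|\le w_r$, such that every training set $T$ satisfies
\[
\max_{u\in U}|\E_Tu-\E_Pu|\le\e\qquad\Longrightarrow\qquad\RP\fT\le\RB+5\e\,.
\]
\end{lemma}

\begin{proof}
We have $\RB\le\RP0\le\E_Pw_1<\infty$. By richness we can choose first $g\in H$ and then $\lb\in(0,\e]$ with
\[
\lb\|g\|_H^2+\RP g\le\RB+\e\,.
\]
Define $r>0$ by $\lb r^2=\RB+2\e$ and put $B:=\{f\in H:\|f\|_H\le r\}$. Then $g\in B$.

To construct $U$, let $(\xi_i)_{i\ge1}$ be dense in $X$ and define
\[
\delta_m(x):=\frac1m+2r\min_{i\le m}d_k(x,\xi_i)\,,\qquad\qquad e_m:=w_r\min\{1,\delta_m\}\,.
\]
Since $d_k$ is continuous, $\delta_m\to0$ pointwise. By dominated convergence we can thus fix an $m$ with
$\E_Pe_m\le\e$. As $f$ runs through $B$, the integer vector
\[
\bigl(\lfloor mf(\xi_1)\rfloor,\dots,\lfloor mf(\xi_m)\rfloor\bigr)
\]
stays bounded by (\ref{eq:cs}), so it takes finitely many values. Let $S\subset B$ contain one function for each
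value. If $f\in B$ and $s\in S$ have the same vector, then $|f(\xi_i)-s(\xi_i)|\le1/m$ for $i\le m$, and
(\ref{eq:cs}) applied to $f-s$ shows $|f-s|\le\delta_m$ on $X$. By (\ref{eq:convex}) we conclude
\begin{equation}\label{eq:bracket}
|L\circ f-L\circ s|\le e_m\,.
\end{equation}
We now put
\[
U:=\{L\circ g\}\cup\{L\circ s-e_m:s\in S\}\,.
\]
The functions $L\circ g$, $L\circ s$, and $e_m$ lie between $0$ and $w_r$, so $|u|\le w_r$ for all $u\in U$.

Suppose that $|\E_Tu-\E_Pu|\le\e$ for all $u\in U$, and write $f:=\fT$. Comparing $f$ with $g$ gives
\[
\lb\|f\|_H^2+\RT f\ \le\ \lb\|g\|_H^2+\RT g\ \le\ \RB+2\e\,.
\]
Hence $f\in B$ and $\RT f\le\RB+2\e$. By (\ref{eq:bracket}) there is a $u\in U$ with $u\le L\circ f\le u+2e_m$,
and therefore
\[
\RP f\ \le\ \E_Pu+2\e\ \le\ \E_Tu+3\e\ \le\ \RT f+3\e\ \le\ \RB+5\e\,.\qedhere
\]
\end{proof}

It remains to let $\e$ tend to zero slowly enough.

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:reg}]
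In Theorem \ref{th:main} each $w_r$ is bounded. In Theorem \ref{th:reg} each $w_r$ is $P$-integrable, since
\[
w_r(x,y)\le2c\,\Bigl(\bigl(|y|+r\sqrt{k(x,x)}+1\bigr)^p+1\Bigr)\,.
\]
In both cases Lemma \ref{lem:finite} applies, and (\ref{eq:lln}) holds for every measurable $u$ with $|u|\le w_r$,
in probability under the weak law and almost surely under the strong law.

For $j\ge1$ let $\lb^{(j)}$ and $U_j$ be given by Lemma \ref{lem:finite} for $\e=1/j$, and consider the events
\[
A_{j,n}:=\Bigl\{\max_{u\in U_j}|\E_{T_n}u-\E_Pu|>1/j\Bigr\}\,.
\]
Put $C_{j,n}:=A_{j,n}$ under the weak law and $C_{j,n}:=\bigcup_{l\ge n}A_{j,l}$ under the strong law. As $U_j$ is
finite, $\mu(C_{j,n})\to0$ for $n\to\infty$. We can thus find $n_1<n_2<\dots$ with $\mu(C_{j,n})\le2^{-j}$ for all
$n\ge n_j$. Define $\lb_n:=1$ for $n<n_1$ and $\lb_n:=\lb^{(j)}$ for $n_j\le n<n_{j+1}$. Then $\lb_n\to0$, and for
$n_j\le n<n_{j+1}$ we have
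\[
0\le\RP{f_{T_n,\lb_n}}-\RB\le5/j\qquad\mbox{ outside }A_{j,n}\,.
\]
Since $\mu(A_{j,n})\le2^{-j}$, this proves convergence in probability. Under the strong law we also have
$A_{j,n}\subset C_{j,n_j}$ for $n\ge n_j$. By the Borel--Cantelli lemma almost every $\omega\in\Omega$ belongs to
only finitely many of the sets $C_{j,n_j}$, and so the convergence is almost sure.\footnote{The piecewise constant
choice of $(\lb_n)$ is that of \cite[Lemma 4.6]{SHS}. The summable bounds $2^{-j}$ also supply a step missing from
the almost sure part of the proof of \cite[Theorem 2.20]{SHS}. Its last display bounds an event involving all
$\lb_m$, $m\ge n$, by a probability that is defined for the single parameter $\lb_n$.}
\end{proof}

\end{document}
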